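# THE AMORTIZED COST OF CALIBRATING MANY UNTESTED COMBINATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a degree $h$ model, the value of an untested combination of background elements can be reconstructed exactly from $2^{h+1}-1$ other contexts. A deployment usually involves many untested combinations, and one measured context may serve several of them. We ask how much this sharing can save. Let $h\ge2$, and take $N\ge\log h$ uniformly random subsets of $d\ge10h2^hN$ elements. With high probability, the least number of nontarget contexts that identify all $N$ values exactly is $\Omega(N2^h/\log^3h)$ and $O(N2^h/\log h)$. The saving is therefore unbounded but only polylogarithmic in $h$, however large $N$ is. The lower bound allows arbitrary contexts and arbitrary real weights. It cannot follow from the dimension of the target family, because some affinely independent families cost only $\Theta(2^h/h)$ per target. We derive it from a structural theorem. If no real polynomial of degree at most $h$ isolates one of $n$ given points of the Boolean cube, then at most $\exp(O(n2^{-h}\log^3h))$ Boolean functions on those points are real affine. The power of the logarithm cannot be reduced below one.

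## 1 INTRODUCTION

A reusable component is seldom approved for a single combination. An evaluator more often has a list of backgrounds in which the component will run and must support all of them with one collection of experiments. Each new experimental context has to be built before it can be sampled, so the number of distinct contexts is a cost of its own. We ask whether the cost per target falls substantially when the list is long.

Anonymous (2027) studies reuse when the contrasts behind a calling decision have degree at most $h$ in the background. Its complement design reconstructs one unmeasured target from at most $2^{h+1}-1$ contexts, with noise amplification independent of the target size. Repeating that design for $N$ targets uses on the order of $N2^h$ contexts. Much better amortization is conceivable. If a polynomial could be evaluated at arbitrary real points, a curve through the targets would reduce the cost to about $h$ evaluations per target (Yu et al., 2019). Contexts are Boolean, but the classical exponential lower bound for Boolean points concerns a single reconstruction (Frankl & Pach, 1983). It leaves open whether the exponential cost must be paid once or $N$ times.

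We show that for random targets in a large enough background it must be paid $N$ times, up to a polylogarithmic factor in $h$. The targets and the contexts that reconstruct them form a set in which no low degree polynomial can isolate a point. We prove that background elements can split such a set in few different ways. Random targets are split in many ways, so the set must be large. Table 1 previews the resulting costs.

**Table 1:** Contexts per target for exact reconstruction at degree $h\ge2$, when no target is measured.

| Targets | Lower bound | Upper bound |
|---|---|---|
| One target of size above $h$ (known) | $2^{h+1}-1$ | $2^{h+1}-1$ |
| $N$ leave one out targets, $N$ a multiple of $h+2$ | $\Omega(2^h/h)$ | $O(2^h/h)$ |
| $N\ge\log h$ random targets, $d\ge10h2^hN$, with high probability | $\Omega(2^h/\log^3h)$ | $O(2^h/\log h)$ |

The paper makes three contributions.

- We prove that $n$ Boolean points, none of which can be isolated at degree $h$, carry at most $\exp(O(n2^{-h}\log^3h))$ Boolean valued real affine functions. An example has $\exp(\Omega(n2^{-h}\log h))$.
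- We deduce that exact reconstruction of $N$ random targets on $d\ge10h2^hN$ elements requires $\Omega(N2^h/\log^3h)$ contexts with high probability. On these families, no design improves on repeated complement calibration by more than $O(\log^3h)$.
- We give a shared design with $O(2^h/\log h)$ contexts per target for every affinely independent family with $N\ge\log h$ and $d\ge h+2$. The cheapest such families cost $\Theta(2^h/h)$ per target.

## 2 RELATED WORK

Exact reconstruction formulas on the Boolean cube are known in design theory as null designs or trades. A nonzero relation at degree $h$ involves at least $2^{h+1}$ sets (Frankl & Pach, 1983). Ghorbani et al. (2020) study the sizes and affine ranks of simple trades within a factor $2.5$ of this minimum. Amortization requires information about relations of every size, with arbitrary real coefficients.

For general point sets, the property we use is the Cayley–Bacharach condition. A minimal set with this property at degree $h$ that spans dimension $r$ has at least $hr+2$ points, and rational normal curves attain this bound (Lovitz & Petrov, 2023; Li & Liu, 2026). Lagrange coded computing uses such curves to share polynomial evaluations (Yu et al., 2019). These costs are linear in $h$ per dimension. Our exponential bounds come from the restriction to Boolean points.

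Binary codes with all weights divisible by $2^h$ have rate $O(h/2^h)$ (Ward, 1992; Liu, 2010). Our preliminary dimension bound has the same order, with a different hypothesis and over the reals. Our main theorem passes this order by counting Boolean vectors instead of dimensions. The closest result of that kind is due to Kupavskii & Weltge (2022): a Boolean matrix of real rank $r$ with distinct rows and distinct columns has at most $(r+1)2^r$ entries. This gives the right order for one cube. For a union of many cubes, it does little to improve the trivial bound of $2^r$ columns.

The proof borrows several tools. We use Frankl's bound for multiply intersecting families (Frankl, 1987; see Tokushige, 2022, Theorem 10), a relative of the covering theorem of Brace & Daykin (1971). We telescope the bound of Holevo (1973) as Nayak (1999) does for random access codes, and we rescale vectors following Barthe (1998) and Forster (2002). Encoding a function by its changes along an order recalls Chazelle & Welzl (1989), and our passage to an extremal subfamily resembles the spread reductions of Alweiss et al. (2021). The new step is to bound prediction error along a random order by the dimension of the low degree polynomials on the set.

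## 3 DESIGNS FOR A FAMILY OF TARGETS

We keep the contrast model of Anonymous (2027) and consider one scalar contrast. Let $B=\{1,\dots,d\}$, and identify each background $U\subseteq B$ with its indicator vector. A function has degree at most $h$ if

$$f(U)=\sum_{|I|\le h}\theta_I\,\mathbf 1\{I\subseteq U\} \tag{1}$$

with real coefficients. Throughout, $h\ge2$, $\log$ has base two, and implied constants are absolute.

Let $\mathcal U=\{U_1,\dots,U_N\}$ be a family of distinct targets. A *design* is a set $\mathcal C$ of backgrounds that contains no target. It *recovers* $U$ if there are weights $\lambda_T$ such that

$$f(U)=\sum_{T\in\mathcal C}\lambda_Tf(T) \tag{2}$$

for every $f$ of degree at most $h$. Such weights exist exactly when noiseless measurements on $\mathcal C$ determine $f(U)$ (Anonymous, 2027, Lemma 1). The *amplification* of the formula is $\sum_T|\lambda_T|$. Let $m_h(\mathcal U)$ be the least size of a design that recovers every target, or infinity if none does.

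We call $\mathcal U$ *independent* if its indicator vectors are affinely independent. Applying (2) to affine functions then gives $m_h(\mathcal U)\ge N$. The *pattern* of an element $i\in B$ is the vector $(\mathbf 1\{i\in U_1\},\dots,\mathbf 1\{i\in U_N\})$.

A polynomial *isolates* a point of a set $X$ if it is nonzero at that point and vanishes on the rest of $X$. A nonempty set $X\subseteq\{0,1\}^d$ is *$h$-redundant* if no polynomial of degree at most $h$ isolates any of its points.

**Proposition 1 (Designs give redundant sets).** *If a design with $m$ contexts recovers every target, then $\mathcal U$ is contained in an $h$-redundant set of size at most $N+m$. Every $h$-redundant set has at least $2^{h+1}$ points.*

The second statement is the classical bound for one target. To treat many targets, we need a property of redundant sets that scales with their size.

## 4 THE LIMITS OF SHARING CONTEXTS

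We bound two features of a redundant set: its dimension and the number of ways in which an element can split it. The second bound gives the main result.

### 4.1 What dimension counting gives

**Theorem 1 (Dimension of a redundant set).** *The affine functions on an $h$-redundant set $X$ form a space of dimension at most $e(h+1)|X|2^{-h}$. Consequently, every independent family satisfies*

$$N+m_h(\mathcal U)\ge\frac{N2^h}{e(h+1)}. \tag{3}$$

The proof orders $X$ lexicographically after random sign changes. The dimension is the number of points that lie outside the affine span of their predecessors. If a point did so too often, a few affine functions could be multiplied together to isolate it. Appendix A gives the argument, together with the version for higher degrees that we need next.

Section 5 shows that (3) has the right order for some independent families. A stronger lower bound must therefore use more than independence.

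### 4.2 A redundant set can be split in few ways

Let $M(X)$ be the number of functions $X\to\{0,1\}$ that are restrictions of real affine functions. Each background element supplies one of them. A space of dimension $r$ contains at most $2^r$ Boolean vectors, so Theorem 1 gives $\log M(X)=O(h|X|2^{-h})$. We replace the factor $h$ by a power of its logarithm.

**Theorem 2 (Boolean splits of a redundant set).** *There is an absolute constant $C_0\ge1$ such that every $h$-redundant set $X$ satisfies*

$$\log M(X)\le C_0\,\frac{|X|}{2^h}\,\log^3h. \tag{4}$$

*For every integer $g\ge1$, there is an $h$-redundant set with $|X|=g2^{h+1}$ and $\log M(X)\ge g\log(2h+4)$.*

The proof reveals a random split one point at a time and predicts each value linearly from the earlier ones. Many splits force a large total prediction error. A large error in turn means that, at many levels of the lexicographic order, a point lies far from the span of the opposite side. A few tensor copies of the point then reveal its position at all of these levels. By Holevo's bound, the low degree polynomials on $X$ must have large dimension, which redundancy forbids. The details are in Appendix A.4.

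### 4.3 Most families are expensive

**Theorem 3 (Amortized lower bound).** *If the elements of $B$ have $M$ distinct patterns on $\mathcal U$, then*

$$N+m_h(\mathcal U)\ge\frac{2^h\log M}{C_0\log^3h}. \tag{5}$$

*If $U_1,\dots,U_N$ are sampled uniformly and independently from the subsets of $B$, and $d\ge10h2^hN$, then with probability at least $1-3\cdot2^{-d/11}$ they form an independent family with*

$$m_h(\mathcal U)\ge\frac{N2^h}{4C_0\log^3h}. \tag{6}$$

Inequality (5) gives explicit hard families: take one element for each of the $2^N$ patterns. For random families, a union bound over the possible spaces of affine functions shows that $d$ need only be linear in $N$ when $h$ is fixed. Neither statement restricts the amplification or the number of contexts used by an individual formula. We next show that a logarithmic factor in these bounds is necessary.

## 5 SHARED CALIBRATION WITHOUT MEASURING THE TARGETS

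Partition $B$ into $h+2$ nonempty blocks. For $J\subseteq\{1,\dots,h+2\}$, let $T_J$ be the union of the blocks indexed by $J$. If $f$ has degree at most $h$ and $\varphi$ is affine, then $\varphi f$ has degree at most $h+1$ in the block indicators. Hence

$$\sum_J(-1)^{|J|}\,\varphi(T_J)\,f(T_J)=0. \tag{7}$$

Different choices of $\varphi$ give different formulas on the same $2^{h+2}$ backgrounds. Any $\lfloor\log(h+2)\rfloor$ targets are unions of the blocks of one such partition, so they can share these backgrounds.

**Theorem 4 (Shared calibration).** *If $\mathcal U$ is independent and $d\ge h+2$, then*

$$m_h(\mathcal U)\le2^{h+2}\left\lceil\frac{N}{\lfloor\log(h+2)\rfloor}\right\rceil. \tag{8}$$

*In this design, a target with an element that belongs to no other target has a formula of amplification $2^{h+1}-1$.*

*For the leave one out family $U_i=B\setminus\{i\}$, where $1\le i\le N\le d$ and $h+2$ divides $N$, fewer than $N2^{h+2}/(h+2)$ contexts suffice. Each target is then recovered from its own proper subsets with amplification $2^{h+1}-1$.*

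The contexts behind (8) need not be subsets of the targets. The leave one out family is independent, so Theorem 1 shows that its cost is $\Theta(2^h/h)$ per target. For random families, Theorems 3 and 4 give the following.

**Corollary 1 (Cost of a random family).** *For $N\ge\log h$ uniformly random targets on $d\ge10h2^hN$ elements, with probability at least $1-3\cdot2^{-d/11}$,*

$$\frac{2^h}{4C_0\log^3h}\le\frac{m_h(\mathcal U)}{N}\le\frac{12\cdot2^h}{\log h}. \tag{9}$$

The lower bound fails for polynomials over $\mathbb F_2$. There, any $h+3$ affinely independent targets span an affine subspace of $2^{h+2}$ Boolean points, and (7) holds on that subspace. This gives $O(2^h/h)$ contexts per target for every large independent family. No argument valid over all fields can therefore prove (6).

## 6 CALIBRATION ON TOP OF THE LOCAL DESIGN

Anonymous (2027) also counts contexts relative to the local design, which consists of all backgrounds of size at most $h$. That design already recovers every larger target. The purpose of the $2^h-1$ added contexts is to keep the amplification bounded as the target grows. Our lower bounds transfer to this accounting with a loss of one degree.

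**Proposition 2 (Cost of bounded amplification).** *Let $h\ge3$, and suppose every target has at least $k>h$ elements. If $m<m_{h-1}(\mathcal U)$ nontarget contexts are added to the local design, then for some target every degree $h$ recovery formula has amplification at least*

$$\frac{k}{h\,(m+1)!}. \tag{10}$$

For one target, Proposition 1 now shows that $2^h-1$ added contexts are necessary for amplification independent of $k$. For random targets with $N$ and $h$ fixed and $d\to\infty$, Theorem 3 shows that $\Omega(N2^h/\log^3h)$ added contexts are necessary.

## 7 DISCUSSION AND CONCLUSION

A long list of targets does not remove the exponential cost of calibration. For random targets in a large background, repeated complement calibration is within $O(\log^3h)$ of the best possible design, and a factor of order $\log h$ can be saved. Closely related targets can be cheaper, but an independent family never saves more than a factor of order $h$.

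A factor $\log^2h$ remains between the two sides of (9). We expect the upper bound to give the true order, but we have not proved this. The results count distinct contexts for exact reconstruction. They do not bound the number of reward samples, and they do not apply to formulas that tolerate bias. The savings are asymptotic in $h$, and the constants have not been optimized.

## A PROOFS OF THE MAIN RESULTS

We write $[R]=\{1,\dots,R\}$.

### A.1 Proof of Proposition 1

Add the $N$ recovery formulas. Since no context is a target, the result is a relation $\sum_xc_xf(x)=0$ in which every target has a nonzero coefficient. Its support $X$ has at most $N+m$ points. A polynomial of degree at most $h$ that isolates a point of $X$ would violate the relation, so $X$ is $h$-redundant.

The size bound follows from the next fact.

**Lemma 1 (Halving).** *Every nonempty $Z\subseteq\{0,1\}^d$ has a point that is isolated in $Z$ by a polynomial of degree at most $\log|Z|$.*

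*Proof.* While more than one point remains, choose a coordinate that is not constant on the remaining points and keep its smaller side. Multiply the corresponding factors $x_i$ or $1-x_i$. □

### A.2 A bound for subadditive set functions

**Lemma 2 (Few sets have small cost).** *Let $\delta:2^{[R]}\to\mathbb Z_{\ge0}$ be monotone, with $\delta(S\cup S')\le\delta(S)+\delta(S')$ and $\delta(S)\le|S|$. Let $n,q\ge1$ be integers with $\delta([R])\ge n$. For a uniformly random $S\subseteq[R]$,*

$$\mathbb P(\delta(S)\le q)\le e\,(2n)^q\,2^{-n}. \tag{11}$$

*Proof.* We first prove Frankl's bound in the form we need. Let $\mu$ denote uniform measure. Let $t$ be a positive integer, and let $\alpha\in(0,1)$ satisfy $1+\alpha^t\le2\alpha$. Suppose $\mathcal A_1,\dots,\mathcal A_t\subseteq2^{[R]}$ are closed under taking subsets, and every union $S_1\cup\dots\cup S_t$ with $S_u\in\mathcal A_u$ misses at least $s$ elements of $[R]$, where $s$ is an integer. We claim that

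$$\prod_u\mu(\mathcal A_u)\le\alpha^{ts}. \tag{12}$$

The claim is trivial if $s\le0$ or some family is empty, and this covers $R=0$. Otherwise use induction on $R$. Let $x_u$ and $y_u$ be the measures in $2^{[R-1]}$ of $\{S:S\in\mathcal A_u\}$ and $\{S:S\cup\{R\}\in\mathcal A_u\}$. Then $y_u\le x_u$ and $\mu(\mathcal A_u)=(x_u+y_u)/2$. With $P=\prod_ux_u>0$, the induction hypothesis gives

$$P\le\alpha^{t(s-1)},\qquad P\,y_u/x_u\le\alpha^{ts}\quad\text{for every }u.$$

If $P\le\alpha^{ts}$, we are done. Otherwise $z=\alpha^{ts}/P$ lies in $[\alpha^t,1]$, and the product in (12) is at most $P((1+z)/2)^t$. The convex function $((1+z)/2)^t-z$ is nonpositive at both ends of this interval. The product is therefore at most $Pz=\alpha^{ts}$, which proves (12).

Inequality (11) is trivial for $n=1$. For $n\ge2$, put $\alpha=(1+1/n)/2$, and let $t$ be the least integer with $\alpha^t\le1/n$. Then $1+\alpha^t\le2\alpha$ and $\alpha^{-t}\le2n$. A union of $t$ sets with $\delta\le q$ has $\delta\le tq$, so it misses at least $n-tq$ elements. Applying (12) to $t$ copies of $\{S:\delta(S)\le q\}$ bounds the probability by $\alpha^{n-tq}\le e\,2^{-n}(2n)^q$. □

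### A.3 Random orders and the proof of Theorem 1

Let $Y$ be a finite set, and let $\mathcal F$ be a set of functions $Y\to\{\pm1\}$. Polynomials in this subsection have the members of $\mathcal F$ as variables. Fix a list $\eta_1,\dots,\eta_R$ of members of $\mathcal F$ that separates the points of $Y$, with repetitions allowed. For $a\in Y$ and $S\subseteq[R]$, define

$$Y_a(S)=\{b\ne a:\ \text{the first index } i \text{ with }\eta_i(b)\ne\eta_i(a)\text{ lies in }S\}.$$

Choose independent uniform signs $\sigma_1,\dots,\sigma_R$, and order $Y$ lexicographically by $(\sigma_1\eta_1,\dots,\sigma_R\eta_R)$. The predecessors of $a$ are exactly $Y_a(S_a)$, where $S_a=\{i:\sigma_i\eta_i(a)=1\}$. For each $a$, the set $S_a$ is uniformly random.

Let $\delta_a(S)$ be the least degree of a polynomial that vanishes on $Y_a(S)$ and not at $a$. This function is monotone, and multiplying polynomials shows that it is subadditive. The factors $\eta_i+\eta_i(a)$ give $\delta_a(S)\le|S|$. Finally, $\delta_a([R])$ is the least degree that isolates $a$ in $Y$.

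**Lemma 3 (Dimension in degree $q$).** *Suppose that isolating each $a\in Y$ requires degree at least $d_a$, where $d_a\ge1$ is an integer. For $q\ge1$, the polynomial functions of degree at most $q$ on $Y$ form a space of dimension at most*

$$e\sum_{a\in Y}(2d_a)^q\,2^{-d_a}. \tag{13}$$

*Proof.* The dimension of a space of functions on an ordered finite set equals the number of points that are the first nonzero position of some member. Here $a$ is such a point exactly when $\delta_a(S_a)\le q$. Take expectations and apply Lemma 2. □

For Theorem 1, take $Y=X$, let $\mathcal F$ consist of the functions $2x_i-1$, and set $d_a=h+1$ and $q=1$. For (3), apply this bound to the set from Proposition 1, on which the affine functions have dimension at least $N$. □

### A.4 Proof of Theorem 2

Put $\kappa=|X|2^{-h-1}$, so that $\kappa\ge1$. Let $\mathcal F_0$ be the set of affine functions $X\to\{\pm1\}$, which has $M(X)$ members. Write $r(\mathcal F)$ for the dimension of the span of $\mathcal F$. Theorem 1 gives

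$$r(\mathcal F_0)\le2e(h+1)\kappa\le9h\kappa. \tag{14}$$

**Step 1: Making the points well separated.** Choose a nonempty $\mathcal F\subseteq\mathcal F_0$ that maximizes $\ln|\mathcal F|-r(\mathcal F)/h$. Comparison with $\mathcal F_0$ gives

$$\ln M(X)\le\ln|\mathcal F|+9\kappa. \tag{15}$$

Identify points of $X$ that no member of $\mathcal F$ separates, and let $Y$ be the set of classes. If $|Y|=1$, then $|\mathcal F|\le2$ and (15) proves (4). Assume that $|Y|\ge2$.

For distinct $a,b\in Y$, the members of $\mathcal F$ that agree at $a$ and $b$ span a space of dimension below $r(\mathcal F)$. By maximality, a uniform $\xi\in\mathcal F$ satisfies

$$\mathbb P(\xi(a)=\xi(b))\le e^{-1/h}. \tag{16}$$

Let $d_a$ be the minimum of $h+1$ and the least degree of a polynomial in $\mathcal F$ that isolates $a$ in $Y$. Then $d_a\ge1$. Put $\omega_a=2^{-d_a}$.

If the class $a$ contains $n_a$ points of $X$, then $d_a+\log n_a\ge h+1$. This is clear when $d_a=h+1$. Otherwise, multiply a polynomial of degree $d_a$ that isolates the class by the polynomial that Lemma 1 gives for the class. The product isolates a point of $X$, so its degree is at least $h+1$. It follows that

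$$\sum_{a\in Y}\omega_a\le\kappa. \tag{17}$$

**Step 2: Bounding entropy by prediction error.** Let $D=2h^2$. Sample $\eta_1,\dots,\eta_D$ independently and uniformly from $\mathcal F$, and follow them by a fixed enumeration of $\mathcal F$. Use this list $\eta$ and random signs $\sigma$ to order $Y$ as in Appendix A.3. Define unit vectors and squared distances by

$$v_a=|\mathcal F|^{-1/2}\big(\xi(a)\big)_{\xi\in\mathcal F},\qquad \pi_a(S)=\operatorname{dist}^2\big(v_a,\ \operatorname{span}\{v_b:b\in Y_a(S)\}\big).$$

Call $a$ a *pivot* if $\pi_a(S_a)>0$. The pivot vectors form a basis of the span of all the $v_a$, so there are $r(\mathcal F)$ pivots.

Fix the order and draw a fresh uniform $\xi\in\mathcal F$. By the chain rule, $\ln|\mathcal F|$ is the sum over $a$ of the entropy of $\xi(a)$ given the preceding values, measured in nats. This conditional entropy is zero unless $a$ is a pivot.

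At a pivot, the best linear predictor of $\xi(a)$ has mean squared error $\pi_a(S_a)$. Its sign is therefore wrong with some probability $p\le\pi_a(S_a)$. The conditional entropy is at most the binary entropy of $p$, which is at most $p\ln(e/p)\le p\ln h+1/h$. The last inequality is the tangent line bound at $p=1/h$. Summing, using (14), and averaging over the order gives

$$\ln|\mathcal F|\le9\kappa+(\ln h)\sum_{a\in Y}\mathbb E\,\pi_a(S_a). \tag{18}$$

**Step 3: Reducing to single levels.** Fix $\eta$. For $i\le D$, put $\pi_{a,i}=\pi_a(\{i\})\in[0,1]$. Let $F_a$ be the sum of the $d_a$ smallest of these $D$ numbers.

For $\theta\in(0,1]$, let $J=\{i\le D:\pi_{a,i}<\theta\}$ and $n=d_a-|J|$. The event $\pi_a(S_a)\ge\theta$ forces $S_a\cap J=\varnothing$. It also forces $\delta_a(S_a)\le1$, because a linear functional then vanishes on the preceding vectors and not on $v_a$.

If $n\le0$, the event has probability at most $2^{-|J|}\le\omega_a$. If $n\ge1$, then $\delta_a([R]\setminus J)\ge n$. Lemma 2 on the ground set $[R]\setminus J$ bounds the probability by $2^{-|J|}\cdot2en2^{-n}\le6n\omega_a$.

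The quantity $\max(n,0)$ counts how many of the $d_a$ smallest numbers $\pi_{a,i}$ are at least $\theta$. Its integral over $\theta$ is therefore $F_a$, and

$$\mathbb E_\sigma\,\pi_a(S_a)\le\omega_a(1+6F_a).$$

Let $\phi_a$ be the probability over both $\eta$ and $\sigma$ that $a$ is a pivot, and put $Y'=\{a:\phi_a\ge\omega_a\}$. Outside $Y'$ we use $\mathbb E\,\pi_a(S_a)\le\phi_a<\omega_a$ instead. By (17),

$$\sum_{a\in Y}\mathbb E\,\pi_a(S_a)\le\kappa+6\,\mathbb E_\eta\sum_{a\in Y'}\omega_aF_a. \tag{19}$$

It remains to show that the last expectation is $O(\kappa\log^2h)$.

**Step 4: Distinguishing points that agree on the first $D$ levels.** Work in the span of the $v_a$. For $y\in\mathbb R^Y$, set

$$\Gamma(y)=\sum_ae^{y_a}v_av_a^\top,\qquad\Phi(y)=\ln\det\Gamma(y)-\sum_a\phi_ay_a.$$

For every set $\mathcal B\subseteq Y$ that indexes a basis,

$$\ln\det\Gamma(y)\ge\sum_{a\in\mathcal B}y_a+\ln\det\sum_{a\in\mathcal B}v_av_a^\top.$$

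Averaging over the random pivot basis shows that $\Phi$ is bounded below. A smooth function that is bounded below has points of arbitrarily small gradient, as one sees by minimizing $\Phi(y)+\epsilon\sqrt{1+\|y\|^2}$.

Put $z_a=e^{y_a/2}\Gamma(y)^{-1/2}v_a$. Then $\sum_az_az_a^\top=I$ and $\partial\Phi/\partial y_a=\|z_a\|^2-\phi_a$. We may therefore fix $y$ such that $\|z_a\|^2\ge\omega_a/2$ for all $a\in Y'$. The unit vectors $u_a=z_a/\|z_a\|$ satisfy

$$\sum_{b\in Y'}\omega_b\langle u_a,u_b\rangle^2\le2\sum_{b\in Y}\langle u_a,z_b\rangle^2=2.$$

Neither $Y'$ nor these vectors depend on the sampled list. For $a\in Y'$, define

$$\iota_a=\sum_{b\in Y'\setminus\{a\}}\frac{\omega_b}{\omega_a}\,\langle u_a,u_b\rangle^2\ \mathbf 1\{\eta_i(b)=\eta_i(a)\text{ for all }i\le D\}.$$

By (16) and $\omega_a\ge2^{-h-1}$,

$$\mathbb E_\eta\,\iota_a\le2^{h+2}e^{-D/h}=2^{h+2}e^{-2h}\le1. \tag{20}$$

**Step 5: A dimension inequality.** A density matrix is a positive semidefinite matrix of trace one. Its entropy $\operatorname{Ent}(\rho)=-\operatorname{tr}\rho\log\rho$ is at most $\log\operatorname{rank}\rho$. All entropies in this step are in bits.

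We use the following theorem of Holevo (1973). Let $Z$ be a finite random variable, with a density matrix $\rho_z$ for each value $z$. Let $Q_o$ be orthogonal projections that sum to the identity, and let $\mathbb P(O=o\mid Z=z)=\operatorname{tr}(Q_o\rho_z)$. Then

$$H(Z)-H(Z\mid O)\le\operatorname{Ent}(\mathbb E\rho_Z)-\mathbb E\operatorname{Ent}(\rho_Z). \tag{21}$$

Fix $\eta$, a nonempty $G\subseteq Y'$, and an integer $q\ge1$. Write $\omega(G)=\sum_{a\in G}\omega_a$, and draw $A\in G$ with probabilities $\omega_a/\omega(G)$. Expectations in this step are over $A$. Put

$$\Psi_a=u_a\otimes v_a^{\otimes2q},\qquad Z_i=\eta_i(A),\qquad\rho_i=\mathbb E\big[\Psi_A\Psi_A^\top\mid Z_1,\dots,Z_i\big].$$

Up to a scalar, $\Psi_a$ is the image of $v_a^{\otimes(2q+1)}$ under a fixed linear map. As a function of $a$, each coordinate of this tensor power is a polynomial of degree $2q+1$ in $\mathcal F$. Lemma 3 and (17) therefore bound the rank of $\rho_0$ and give

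$$\operatorname{Ent}(\rho_0)\le\log(e\kappa)+(2q+1)\log(2h+2). \tag{22}$$

Now let $i\le D$ and condition on $Z_{<i}=(Z_1,\dots,Z_{i-1})$. The function $\eta_i$ splits the points of $Y$ with these first $i-1$ values into two sides. Let $\Pi_+$ and $\Pi_-$ project onto the spans of the $v_b$ on the two sides. The projections

$$I\otimes\Pi_+^{\otimes q}\otimes I^{\otimes q}\qquad\text{and}\qquad I\otimes I^{\otimes q}\otimes\Pi_-^{\otimes q}$$

commute, so they define a measurement $O$ with four outcomes, recording which of them accept. On $\Psi_a$, the projection for the side containing $a$ accepts with certainty. The other accepts with probability $(1-\pi_{a,i})^q$.

Unless both accept, $O$ determines the bit $Z_i$. Thus $H(Z_i\mid O,Z_{<i})\le\mathbb E(1-\pi_{A,i})^q$. Applying (21) conditionally and averaging gives

$$\mathbb E\operatorname{Ent}(\rho_{i-1})-\mathbb E\operatorname{Ent}(\rho_i)\ge H(Z_i\mid Z_{<i})-\mathbb E(1-\pi_{A,i})^q. \tag{23}$$

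To treat the last level, condition on $Z_{\le D}$, and let $p(a)$ be the conditional law of $A$. Since $\langle\Psi_a,\Psi_b\rangle^2\le\langle u_a,u_b\rangle^2$, we have $\Psi_a^\top\rho_D\Psi_a\le p(a)(1+\iota_a)$ whenever $p(a)>0$. Jensen's inequality in an eigenbasis of $\rho_D$ yields

$$\operatorname{Ent}(\rho_D)=-\sum_ap(a)\,\Psi_a^\top(\log\rho_D)\Psi_a\ge-\sum_ap(a)\log\big(p(a)(1+\iota_a)\big).$$

Hence $\mathbb E\operatorname{Ent}(\rho_D)\ge H(A\mid Z_{\le D})-\mathbb E\log(1+\iota_A)$. Add this to (23) for $i=1,\dots,D$. The left sides telescope to $\operatorname{Ent}(\rho_0)$, and the classical entropies sum to $H(A)=\mathbb E\,d_A+\log\omega(G)$. Comparing with (22) gives

$$\mathbb E\Big[d_A-\sum_{i=1}^D(1-\pi_{A,i})^q\Big]\le\log\frac{e\kappa}{\omega(G)}+(2q+1)\log(2h+2)+\mathbb E\log(1+\iota_A). \tag{24}$$

**Step 6: Choosing the number of copies.** Keep $\eta$ fixed. For $j\ge0$, put $\theta=2^{-j}$, and let $G_j$ consist of the points $a\in Y'$ for which the $d_a$-th smallest of the numbers $\pi_{a,i}$ lies in $(\theta/2,\theta]$. These sets are disjoint, and a point of $Y'$ in none of them has $F_a=0$.

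Take $q=\lceil2\theta^{-1}\ln D\rceil$ and $a\in G_j$. Each of the $d_a$ smallest numbers $\pi=\pi_{a,i}$ is at most $\theta$, so concavity gives

$$1-(1-\pi)^q\ge\frac\pi\theta\big(1-(1-\theta)^q\big)\ge\frac{\pi}{2\theta}.$$

Each remaining number exceeds $\theta/2$, so it has $(1-\pi)^q\le1/D$. The bracket in (24) is therefore at least $F_A/(2\theta)-1$.

For each nonempty $G_j$, apply (24) with $G=G_j$ and multiply by $2\theta\,\omega(G_j)$. Using $\theta(2q+1)\le4\ln D+3$ and $\log(1+\iota)\le3\iota/2$, we obtain

$$\sum_{a\in G_j}\omega_aF_a\le2\theta\,\omega(G_j)\log\frac{2e\kappa}{\omega(G_j)}+(8\ln D+6)\log(2h+2)\,\omega(G_j)+3\sum_{a\in G_j}\omega_a\iota_a.$$

The function $x\log(2e\kappa/x)$ is increasing on $(0,\kappa]$, so the first term is at most $5\kappa2^{-j}$. Sum over $j$ and average over $\eta$. By (17) and (20),

$$\mathbb E_\eta\sum_{a\in Y'}\omega_aF_a\le\kappa\big(13+(8\ln D+6)\log(2h+2)\big)=O(\kappa\log^2h). \tag{25}$$

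Combining (15), (18), (19), and (25) gives $\ln M(X)=O(\kappa\log^3h)$, which proves (4).

**The example.** Take disjoint sets $I_1,\dots,I_g$ of size $h+1$ and further distinct elements $p_1,\dots,p_g$. Let $X$ consist of the sets $\{p_j\}\cup T$ with $T\subseteq I_j$. For each $j$, these sets form a cube of dimension $h+1$, over which every polynomial of degree at most $h$ has alternating sum zero. Thus $X$ is $h$-redundant.

The $2h+4$ functions $0$, $x_{p_j}$, $x_i$, and $x_{p_j}-x_i$, where $i\in I_j$, are distinct and Boolean on the $j$-th cube and vanish on the others. Adding one such function for each cube gives $M(X)\ge(2h+4)^g$. □

### A.5 Proof of Theorem 3

We may assume that $m_h(\mathcal U)$ is finite. Elements with different patterns give different Boolean affine functions on the set $X$ from Proposition 1. Theorem 2 then gives (5).

For the random family, put $n_0=N2^h/(2C_0\log^3h)\le N2^h$ and $w=\lfloor e(h+1)N\rfloor$. For $N\le n\le n_0$, call a subspace of $\mathbb R^n$ *admissible* if it is spanned by at most $w$ Boolean vectors and contains at most $2^{N/2}$ Boolean vectors. The number of admissible subspaces is at most

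$$\sum_{n\le N2^h}2^{nw}\le2^{1+wN2^h}\le2^{1+0.408Nd},$$

where we used $e(h+1)\le4.08h$ and $d\ge10h2^hN$.

The patterns of the $d$ elements are independent and uniform in $\{0,1\}^N$. Fix an admissible subspace. The probability that every pattern occurs as the first $N$ entries of one of its Boolean vectors is at most $2^{-Nd/2}$. The probability that this holds for some admissible subspace is therefore at most $2^{1-0.092Nd}\le2\cdot2^{-d/11}$.

A subspace of dimension $i$ contains at most $2^i$ Boolean vectors. The targets are therefore linearly dependent with probability at most $\sum_{i<N}2^{i-d}\le2^{-d/11}$.

Suppose that neither event occurs, and that an $h$-redundant set $X$ with $|X|\le n_0$ contains the targets. List its points with the targets first. By Theorems 1 and 2, the affine functions on $X$ form an admissible subspace. This subspace contains every coordinate function, so it realizes every pattern, a contradiction.

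Proposition 1 now gives $N+m_h(\mathcal U)>n_0$. Since $m_h(\mathcal U)\ge N$, we obtain $m_h(\mathcal U)\ge n_0/2$, which is (6). □

### A.6 Proofs of Theorem 4 and Corollary 1

Divide the targets into $\lceil N/\ell\rceil$ groups of size at most $\ell=\lfloor\log(h+2)\rfloor$. The patterns on one group partition $B$ into at most $2^\ell\le h+2$ parts. Refine this partition to exactly $h+2$ nonempty blocks, and measure every union of blocks that is not a target. The total number of contexts is at most the bound in (8).

Each target $U$ is a union of the blocks for its group. By independence, some affine $\varphi$ equals one at $U$ and zero at every other target. Identity (7) then expresses $f(U)$ through measured values. If an element $i$ belongs only to $U$, take $\varphi=x_i$. Exactly $2^{h+1}$ terms of (7) remain, all with coefficient $\pm1$, and one of them is $f(U)$.

For the leave one out family, divide $[N]$ into groups $I$ of size $h+2$. Measure $B\setminus J$ for every $J\subseteq I$ with $|J|\ge2$. This uses $2^{h+2}-h-3$ contexts per group. For $i\in I$,

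$$\sum_{J:\ i\in J\subseteq I}(-1)^{|J|}f(B\setminus J)=0,$$

because the sum is a finite difference of order $h+1$. It recovers $U_i$ from $2^{h+1}-1$ proper subsets with weights $\pm1$.

Finally, $\ell\ge\frac12\log h$. When $N\ge\log h$, this gives $\lceil N/\ell\rceil\le3N/\log h$. Corollary 1 follows from (6) and (8). □

### A.7 Proof of Proposition 2

The added contexts alone fail to recover some target $U$ at degree $h-1$. Consider evaluation vectors on the monomials of degree at most $h-1$. Choose $r\le m$ added contexts whose vectors form a basis for the span of the vectors of all added contexts. Together with the vector of $U$, they give $r+1$ independent Boolean rows. These rows contain a nonsingular square submatrix of order $r+1$.

By Cramer's rule, some combination $p$ of the corresponding $r+1$ monomials equals one at $U$, vanishes at the chosen contexts, and has coefficients of magnitude at most $r!$. It then vanishes at every added context, and $|p|\le(m+1)!$ on the whole cube.

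The function $f(T)=|T|\,p(T)$ has degree at most $h$. It vanishes on the added contexts, has magnitude at most $h(m+1)!$ on the local design, and satisfies $f(U)\ge k$. Substituting it into any recovery formula for $U$ gives (10). □
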